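\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\takeaway}[1]{\begin{mdframed}\textbf{Takeaway.} #1\end{mdframed}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}

\title{The Optimal Trade-off for Stateful Defenses against\\ Query-Based Black-Box Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stateful defenses protect a model from black-box attacks by flagging queries that resemble earlier ones. Hooda et al.\ (2023) bounded their detection rate against Gaussian perturbations in terms of the dimension $d$, the false positive rate $\alpha$, the mean distance $M$ between natural queries, and the Lipschitz ratio $\kappa$ of the feature extractor. That bound does not vanish with $\alpha$ and comes with no matching defense. We determine the exact limit of the optimal detection rate in the same model, for arbitrary $\kappa$, when $d\to\infty$ and $\alpha\to0$ subexponentially in $d$. Reliable detection ends at the noise level $\kappa M/\sqrt{d+\min\{d,\,2\kappa^2\ln(1/\alpha)\}}$, whereas the earlier bound allows it up to $\kappa M/\sqrt d$. Past this level the optimal rate jumps below $1/2$ and follows an explicit curve. We also find the exact curve for exact matching with arbitrary hash functions. Finally, for all finite parameters we give upper and lower bounds whose noise scales agree up to a universal constant.
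\end{abstract}

\section{Introduction}

An attacker who can only query a classifier can still find small perturbations that change its prediction~\cite{ilyas,hsja}. To do so, the attacker probes many points near a single input.

Stateful defenses exploit this pattern. They store features of past queries and flag a new query whose features are close to a stored one~\cite{sd,blacklight,piha}. Adaptive attacks respond by spreading their probes until they are no longer flagged~\cite{oars}, and recent defenses add further signals to control the false alarms caused by a looser threshold~\cite{lee}. A basic question is therefore how much noise a similarity test can tolerate at a given false positive rate.

Hooda et al.~\cite{hooda} formalized this question and proved an upper bound on the detection rate of every bi-Lipschitz feature extractor. To our knowledge it remains the best bound in their model. It hardly depends on the false positive rate once that rate is small, and its tightness was left open. We prove stronger bounds and construct defenses that attain them. Our main result, Theorem~\ref{thm:main}, gives the exact high-dimensional trade-off, also for attacks with many probes. Theorem~\ref{thm:toy} solves the exact-match case with no continuity assumption. Theorem~\ref{thm:all} covers all finite parameters and shows that, in fixed dimension, the optimal detection rate vanishes linearly with the false positive rate.

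\section{Background}

\subsection{Black-box Attacks}

To estimate a gradient at $x\in\R^d$, the attacker submits $x$ and probes $x+\delta_1,\dots,x+\delta_n$, where the $\delta_i\sim\mathcal N(0,\beta^2I_d)$ are independent~\cite{ilyas}. Write $\gamma_x$ for the law of a probe, $\Phi$ for the standard normal distribution function, and $F_d(u)=\PP[\|\mathcal N(0,I_d)\|\le u]$. Norms are Euclidean, $B(c,r)$ is a closed ball, and all sets and maps are measurable. We use four standard facts:
\begin{align}
\gamma_x(B(c,r))&\le F_d(r/\beta), \tag{G1}\\
\Phi^{-1}(\gamma_x(E))&\le\Phi^{-1}(\gamma_c(E))+\|x-c\|/\beta, \tag{G2}\\
\Phi^{-1}(\gamma_x(E+B(0,\Delta)))&\ge\Phi^{-1}(\gamma_x(E))+\Delta/\beta, \tag{G3}\\
F_d(\lambda\sqrt d)&\le e^{-(1-\lambda)^2d}\qquad(0\le\lambda\le1). \tag{G4}
\end{align}
These are Anderson's inequality~\cite{anderson}, the Neyman--Pearson lemma, Gaussian isoperimetry~\cite{borell}, and the Chernoff bound.

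\subsection{Stateful Defenses}

We use the model of~\cite[Section 3.2]{hooda}. A defense consists of a feature extractor $H:\R^d\to\R^y$, with $y$ arbitrary, and a threshold $\tau\ge0$. Two queries $z,z'$ \emph{match} if $\|H(z)-H(z')\|\le\tau$. Natural queries $x,x_1,x_2$ are drawn independently from a distribution $\D$. With $q(x)=\PP_\delta[x+\delta\text{ matches }x]$, define
\[
\alpha^{det}=\E\,q(x),\qquad \alpha^{fp}=\PP[x_1\text{ matches }x_2],\qquad M_\D=\E\|x_1-x_2\|.
\]
More generally, let $\alpha^{det}_n$ be the probability that some two of $x,x+\delta_1,\dots,x+\delta_n$ match. Thus $\alpha_n^{det}\ge\alpha_1^{det}=\alpha^{det}$. The extractor is assumed to satisfy
\begin{equation}\label{eq:lip}
K_L\|z-z'\|\le\|H(z)-H(z')\|\le K_U\|z-z'\|\qquad(z,z'\in\R^d).
\end{equation}

Given $d$, $\beta,M>0$, $\kappa\ge1$ and $\alpha\in(0,1)$, let $A_n$ be the supremum of $\alpha_n^{det}$ over all $(\D,H,\tau)$ with $K_U/K_L\le\kappa$, $M_\D\le M$ and $\alpha^{fp}\le\alpha$. This is the best possible bound in these parameters. The main theorem of Hooda et al.~\cite[Theorem 3.2]{hooda} states that
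\begin{equation}\label{eq:old}
A_1\le F_d(U),\qquad U=\frac{\kappa M}{\beta(1-\alpha)}.
\end{equation}
Their proof uses \eqref{eq:lip} and Markov's inequality to obtain two estimates that we reuse:
\begin{equation}\label{eq:basic}
q(x)\le F_d\Big(\frac{\tau}{K_L\beta}\Big),\qquad \tau\le\frac{K_UM}{1-\alpha}.
\end{equation}

\noindent\textbf{Related techniques.} Our proofs borrow several classical ideas. Tur\'an's theorem was applied to independent random vectors by Katona~\cite{katona}; see also~\cite{madiman} for links between small-ball inequalities and packing. Lemma~\ref{lem:list} combines the minimum-energy converse of Polyanskiy, Poor and Verd\'u~\cite{ppv} with the blowing-up method~\cite{agk}. Our high-dimensional constructions build on orthogonal signalling, which is also analyzed in~\cite{ppv}. The packing estimates are of Rankin's type~\cite{rankin}, and Lemma~\ref{lem:pair} counts stars as in~\cite{kst}. Inequality~\eqref{eq:proj} starts from the basic inequality of constrained least squares.

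\section{Optimal Trade-offs between Detection and False Positives}\label{sec:tradeoff}

We first solve a toy model in which features must agree exactly, and then treat the general model. Put $L=\ln(1/\alpha)$. The parameters may depend on $d$, and limits are taken as $d\to\infty$ with
\begin{equation}\label{eq:regime}
L\to\infty,\qquad L=o(d),\qquad t_d:=\frac{\beta\sqrt{2L}}{M}\to t\in[0,\infty].
\end{equation}
In the constructions and in the proofs of both theorems, we rescale the input space so that $M=1$. Both answers involve the function
\[
m(p,a,R)=\sqrt2\,p^2R+2p(1-p)\sqrt{R^2+a^2}+\sqrt2\,(1-p)^2a .
\]
It equals $\E\sqrt{r_1^2+r_2^2}$, where the $r_i$ are independent and equal $R$ with probability $p$ and $a$ otherwise. In particular, it is strictly increasing in $p$ when $R>a\ge0$.

We write $\omega_S(r)=\sup_c\D(S\cap B(c,r))$ and $\omega=\omega_{\R^d}$. We also use the following identity for points $w_1,\dots,w_k$ with mean $\bar w$ and any point $c$:
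\begin{equation}\label{eq:var}
\frac1k\sum_i\|w_i-c\|^2-\|\bar w-c\|^2=\frac1k\sum_i\|w_i-\bar w\|^2=\frac1{2k^2}\sum_{i,j}\|w_i-w_j\|^2 .
\end{equation}
Four short auxiliary lemmas are proved in Appendix~\ref{app}.

\subsection{Toy Model}

\noindent\textbf{Feature extractor.} Let $\tau=0$, and let $H$ be arbitrary, so that \eqref{eq:lip} is dropped. This includes the quantizer in the toy model of~\cite{hooda} and every other hash function. We keep the pairwise definition of $\alpha^{fp}$. Let $A^{hash}$ be the supremum of $\alpha^{det}$ over all $(\D,H)$ with $M_\D\le M$ and $\alpha^{fp}\le\alpha$.

\medskip\noindent\textbf{Natural query distribution.} The upper bounds hold for every $\D$. They are attained by the following family. Let $N=\lceil1/\alpha\rceil$ and $\eta=2\sqrt{\ln(2N)/d}=o(1)$. There are unit vectors $v_1,\dots,v_{2N}$ with $|\langle v_i,v_j\rangle|\le\eta$ for $i\ne j$. Indeed, for random normalized sign vectors, Hoeffding's inequality shows that each of the fewer than $2N^2$ pairs fails with probability at most $2e^{-d\eta^2/2}=1/(2N^2)$.

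For $0<a\le R$, the \emph{two-shell distribution} $\D_{p,a,R}$ is uniform on $\{Rv_i:i\le N\}$ with probability $p$, and uniform on $\{av_i:i>N\}$ otherwise. Two samples coincide with probability at most $\alpha$. Their mean distance is at most $\sqrt{1+\eta}\,m(p,a,R)$, which is eventually below $1$ if $m(p,a,R)<1$.

\medskip\noindent\textbf{Attack query distribution.} Suppose $t<\infty$ and fix $i$. By the Gaussian tail bound and a union bound, with probability at least $1-2e^{-\sqrt L/2}$,
\begin{equation}\label{eq:W}
0\le W_i:=\max_{j\le2N}\langle\delta,v_j-v_i\rangle\le\beta\big(\sqrt{2\ln(2N)}+2L^{1/4}\big)=t+o(1).
\end{equation}

\begin{theorem}\label{thm:toy}
Under \eqref{eq:regime},
\[
A^{hash}\longrightarrow
\begin{cases}
1,& t\le1/\sqrt2,\\
\Big(t+\sqrt{t^2-(2-\sqrt2)t}\Big)^{-1},& 1/\sqrt2<t<\infty,\\
0,&t=\infty.
\end{cases}
\]
\end{theorem}

\begin{proof}
For finite $t$, the stated limit is the largest $p\in[0,1]$ with $m(p,0,t)\le1$.

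\emph{Upper bound.} We may assume $t>0$. Take any sequence of admissible pairs $(\D,H)$ and let $S=\{x:q(x)>1/L\}$, so that $\alpha^{det}\le\D(S)+1/L$. Consider a subsequence on which $\D(S)\to p$.

Fix $R<t$, choose $0<\lambda<\mu<1$ with $R<\lambda t$, and put $N'=\lceil e^{\mu^2L}\rceil$. Suppose that $x_1,\dots,x_{N'}\in S$ are pairwise non-matching and lie in a ball of radius $R$. The sets $H^{-1}(H(x_i))$ are disjoint. Lemma~\ref{lem:list} with $\ell=1$ and $\Delta=0$ then gives, for large $d$, an index $i$ with
\[
q(x_i)\le\Phi\big(-(\mu-\lambda-o(1))\sqrt{2L}\big)<1/L .
\]
This is a contradiction, so Lemma~\ref{lem:turan} gives $\omega_S(R)\le\sqrt{N'\alpha}\to0$. The same lemma gives $\omega(0)\le\sqrt\alpha$. By Lemma~\ref{lem:spread}, $m(p,0,t)\le1$ if $t<\infty$. If $t=\infty$, then $m(p,0,R)\le1$ for every $R$, so $p=0$.

\emph{Lower bound.} Let $t<\infty$ and let $p$ be below the stated limit. Choose $R>t$ and $0<a<R$ with $m(p,a,R)<1$, and take $\D=\D_{p,a,R}$. Set $H(av_i)=i$ for $i>N$. At every other point $z$, let $H(z)$ be the least $j\le N$ maximizing $\langle z,v_j\rangle$. Distinct support points do not match. By \eqref{eq:W}, $W_i<R(1-\eta)$ with probability $1-o(1)$. On this event $H(Rv_i+\delta)=i=H(Rv_i)$ almost surely, for $i\le N$. Hence $\alpha^{det}\ge p-o(1)$.
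\end{proof}

\takeaway{Detection by exact matching amounts to decoding over a Gaussian channel. The threshold $t=1/\sqrt2$ corresponds to the classical minimum energy per bit. Beyond it, only a fraction of the natural queries can be far enough from the others to be protected.}

\subsection{General Analysis}

We now return to extractors satisfying \eqref{eq:lip}, with any threshold. A probe can then match many natural queries at once, so detection no longer requires decoding. A second parameter enters, and we assume that it converges:
\[
b_d:=\frac{\beta\sqrt d}{\kappa M}\to b\in[0,\infty].
\]
The earlier bound \eqref{eq:old} tends to $1$ for every $b<1$ and to $0$ for $b>1$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}, $b_d\to b$, and $\ln n=o(L)$; in particular $n=1$ is allowed.
\begin{enumerate}
\item[(i)] If $b^2+\min\{b^2,t^2\}<1$, then $A_n\to1$.
\item[(ii)] If $b^2+\min\{b^2,t^2\}>1$ and $b\le1$, then $A_n\to\Psi(b,t)$. Here $\Psi(b,\infty)=0$, and for finite $t$, with $a_g=\sqrt{(b^2+g^2)/2}$,
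\[
\Psi(b,t)=\max\Big\{p\in[0,1]:\ m(p,\,a_g,\,a_g+t-g)\le1\text{ for some }g\in\big[0,\sqrt{1-b^2}\big]\Big\}.
\]
Moreover, $\Psi(b,t)\le(1-b^2)/(\sqrt2\,t)<1/2$.
\item[(iii)] If $b>1$, then $A_n\to0$.
\end{enumerate}
\end{theorem}

The upper bound rests on a non-asymptotic lemma. Because of the lower Lipschitz bound, the noise uses up most of the distance $\tau$. Little room is then left for a probe's feature to move toward the features of other natural queries. This turns the detector into a list decoder with a margin.

\begin{lemma}\label{lem:key}
Let $H$ satisfy \eqref{eq:lip} and let $\alpha^{fp}\le\alpha$. Let $N\ge k\ge2$ be any integers, $\tau_k=\tau\sqrt{(k-1)/(2k)}$, $0\le g\le\tau_k$ and $R\ge0$. Put
\[
Q=N^{k-1}F_d\bigg(\frac{\sqrt{\tau^2-g^2}}{K_L\beta}\bigg)+\Phi\bigg(\Phi^{-1}\Big(\frac{k-1}{N}\Big)+\frac{R-(\tau_k-g)/K_U}{\beta}\bigg).
\]
Then $\D\{x\in B(c,R):q(x)>Q\}\le\sqrt{N\alpha}$ for every $c$.
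\end{lemma}

\begin{proof}
By Lemma~\ref{lem:turan}, it suffices to show that any $N$ pairwise non-matching points $x_1,\dots,x_N\in B(c,R)$ include one with $q(x_i)\le Q$. Let $w_i=H(x_i)$. For a set $T$ of $k$ indices, let $\bar w_T$ be the mean of $(w_i)_{i\in T}$. For $i\in T$, write $w_i-\bar w_T=\rho_{i,T}u_{i,T}$ with $\rho_{i,T}\ge0$ and $\|u_{i,T}\|=1$. Define the closed sets
\[
E_i=\big\{z:\ \|H(z)-w_i\|\le\tau\ \text{ and }\ \langle H(z)-w_i,u_{i,T}\rangle\ge-g\text{ for all }T\ni i\big\}.
\]

\emph{Step 1: few detected probes lie outside $E_i$.} If $\|v\|\le\tau$, $\|u\|=1$ and $\langle v,u\rangle<-g$, then $\|v+gu\|^2\le\tau^2-g^2$. So if $z\notin E_i$ matches $x_i$, then $H(z)\in B(w_i-gu_{i,T},\sqrt{\tau^2-g^2})$ for some $T\ni i$.

Kirszbraun's theorem~\cite{kirszbraun} extends a Lipschitz map from a subset of one Euclidean space into another to the whole space, with the same constant. Apply it to $H^{-1}$, which is $1/K_L$-Lipschitz. It shows that the preimage of each ball above lies in a ball of radius $\sqrt{\tau^2-g^2}/K_L$. There are at most $N^{k-1}$ choices of $T$, so (G1) gives
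\begin{equation}\label{eq:step1}
q(x_i)\le\gamma_{x_i}(E_i)+N^{k-1}F_d\big(\sqrt{\tau^2-g^2}/(K_L\beta)\big).
\end{equation}

\emph{Step 2: the enlarged sets have small overlap.} Let $\Delta=(\tau_k-g)/K_U$. Suppose that some $z$ lies in $E_i+B(0,\Delta)$ for all $i$ in a set $T$ of size $k$. The upper Lipschitz bound gives $\langle H(z)-w_i,u_{i,T}\rangle\ge-\tau_k$ for $i\in T$. Therefore
\[
0=\sum_{i\in T}\langle H(z)-\bar w_T,\,w_i-\bar w_T\rangle\ge\sum_{i\in T}\big(\rho_{i,T}^2-\tau_k\rho_{i,T}\big).
\]
By Cauchy--Schwarz, $\frac1k\sum_{i\in T}\rho_{i,T}^2\le\tau_k^2$. But the $w_i$ are more than $\tau$ apart, so \eqref{eq:var} gives $\frac1k\sum_{i\in T}\rho_{i,T}^2>\tau_k^2$. Hence each point lies in at most $k-1$ enlarged sets. Lemma~\ref{lem:list} with $\ell=k-1$, together with \eqref{eq:step1}, gives $q(x_i)\le Q$ for some $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
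\emph{Upper bounds.} In cases (ii) and (iii) we have $b>1/\sqrt2$. Take any sequence of admissible triples $(\D,H,\tau)$. After scaling the features, we may take $K_U=1$ and $K_L=1/\kappa$. Then $\tau\le1/(1-\alpha)$ by \eqref{eq:basic}, and $K_L\beta=b_d/\sqrt d$.

Let $S=\{x:q(x)>1/(nL)\}$. Since $\delta_i-\delta_j\sim\mathcal N(0,2\beta^2I_d)$, a union bound gives
\[
\alpha_n^{det}\le\D(S)+\frac1L+n^2F_d\Big(\frac{\tau\sqrt d}{\sqrt2\,b_d}\Big)=\D(S)+o(1),
\]
where we used (G4) and $n=e^{o(d)}$. Consider a subsequence on which $\D(S)\to p$ and $\tau\to s\le1$. If $s<b$, then $q\le e^{-\Omega(d)}$ everywhere by \eqref{eq:basic} and (G4). So $S$ is eventually empty and $p=0$. This proves (iii).

It remains to treat case (ii) with $b\le s\le1$. Put
\[
g=\sqrt{s^2-b^2},\qquad a=s/\sqrt2=a_g,\qquad s_k=s\sqrt{(k-1)/(2k)}.
\]
Then $g\le\sqrt{1-b^2}<t$. Also $g<a$, because $b^2>1/2\ge a^2$. Note that $s_k\uparrow a$. We claim that
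\begin{equation}\label{eq:claims}
\omega(R)\to0\ \text{ for each fixed }R<a,\qquad \omega_S(R)\to0\ \text{ for each fixed }R<a+t-g.
\end{equation}

For the first claim, fix $k$ with $s_k>R$. Non-matching inputs are more than $\tau$ apart. By \eqref{eq:var}, for large $d$ a ball of radius $R$ cannot contain $k$ of them. Lemma~\ref{lem:turan} gives $\omega(R)\le\sqrt{k\alpha}\to0$.

For the second claim, fix $g'$, $k$ and $0<\lambda<\mu<1$ such that
\[
g<g'<s_k,\qquad R-s_k+g'<\lambda t .
\]
For large $d$, apply Lemma~\ref{lem:key} with $g'$ in place of $g$ and with $N=\lceil e^{\mu^2L}\rceil$. We have $N^{k-1}=e^{o(d)}$ and $\sqrt{s^2-g'^2}<b$, so the first term of $Q$ is $e^{-\Omega(d)}$ by (G4). Eventually $R-\tau_k+g'\le\lambda t_d=\lambda\beta\sqrt{2L}$, so the second term is at most
\[
\Phi\big(-(\mu-\lambda-o(1))\sqrt{2L}\big)=e^{-\Omega(L)}.
\]
Thus $Q<1/(nL)$ eventually, and $\omega_S(R)\le\sqrt{N\alpha}\to0$. This proves \eqref{eq:claims}.

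If $t<\infty$, Lemma~\ref{lem:spread} now gives $m(p,a_g,a_g+t-g)\le1$, so $p\le\Psi(b,t)$. If $t=\infty$, it gives $m(p,a,R)\le1$ for all $R\ge a$, so $p=0$.

\medskip\emph{Lower bounds.} It suffices to treat $n=1$. For any $1$-Lipschitz map $G$, the extractor
\begin{equation}\label{eq:HG}
H_G(z)=\big(z/\kappa,\ \sqrt{1-\kappa^{-2}}\;G(z)\big)
\end{equation}
satisfies \eqref{eq:lip} with $K_L=1/\kappa$ and $K_U=1$. It also satisfies
\begin{equation}\label{eq:sandwich}
\|G(z)-G(z')\|^2\le\|H_G(z)-H_G(z')\|^2\le\kappa^{-2}\|z-z'\|^2+\|G(z)-G(z')\|^2 .
\end{equation}
We take $\D=\D_{p,a,R}$ with $m(p,a,R)<1$, and $\tau^2=2a^2(1-2\eta)$. Both maps $G$ below send the $i$-th support point to $av_i$. Distinct support points then have squared feature distance at least $2a^2(1-\eta)>\tau^2$, so $\alpha^{fp}\le\alpha$. Note that $\|\delta\|/\kappa\to b$ in probability.

\smallskip\emph{First construction: projection.} Let $t<\infty$, and let $G$ be the nearest-point projection onto the convex hull of $av_1,\dots,av_{2N}$. The hull lies in $B(0,a)$, so $G(Rv_i)=av_i$. Write
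\[
\xi=G(Rv_i+\delta)-av_i=a\sum_{j\ne i}\lambda_j(v_j-v_i),\quad\lambda_j\ge0,\qquad h=-\langle v_i,\xi\rangle .
\]
Then $a(1-\eta)\sum_{j\ne i}\lambda_j\le h\le\|\xi\|$, and hence $\langle\delta,\xi\rangle\le hW_i/(1-\eta)$. The projection satisfies $\langle z-G(z),av_i-G(z)\rangle\le0$. At $z=Rv_i+\delta$ this yields
\begin{equation}\label{eq:proj}
\|\xi\|^2\le\langle(R-a)v_i+\delta,\xi\rangle\le h\Big(\frac{W_i}{1-\eta}-(R-a)\Big).
\end{equation}
By \eqref{eq:W}, $\|\xi\|\le(t-R+a)_++o(1)$ with probability $1-o(1)$. So \eqref{eq:sandwich} shows that $\liminf A_1\ge p$ whenever
\begin{equation}\label{eq:suff}
m(p,a,R)<1\qquad\text{and}\qquad b^2+(t-R+a)_+^2<2a^2 .
\end{equation}
If $b^2+t^2<1$, this holds with $p=1$, $R=a$ and $b^2+t^2<2a^2<1$.

In case (ii), let $0\le p<\Psi(b,t)$, and let $g$ attain the maximum defining $\Psi$. Since $t>g$, strict monotonicity gives $m(p,a_g,a_g+t-g)<1$. Then \eqref{eq:suff} holds with $a=a_g+\varepsilon$ and $R=a+t-g$ for small $\varepsilon>0$. Hence $A_n\to\Psi(b,t)$.

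\smallskip\emph{Second construction: folding.} In the rest of case (i) we have $b<1/\sqrt2$ and $t>0$. Take $p=1$ and $R=a\in(b,1/\sqrt2)$. Let $\Pi_r$ be the projection onto $B(0,r)$, and put $G=(2\Pi_a-I)\circ\Pi_{2a}$. Projections onto convex sets and the associated reflections are $1$-Lipschitz, and so is $G$. It is the identity on $B(0,a)$ and vanishes outside $B(0,2a)$.

Since $\beta\sqrt d=t_d\sqrt{d/(2L)}\to\infty$, we have $G(av_i+\delta)=0$ with probability $1-o(1)$. By \eqref{eq:sandwich}, with probability $1-o(1)$ the squared feature distance from the probe to $av_i$ is at most $b^2+a^2+o(1)<\tau^2$. This completes (i).

\medskip\emph{The estimate on $\Psi$.} Let $g_0=\sqrt{1-b^2}<t<\infty$, and let $(p,g)$ be feasible in the definition of $\Psi$. From $\sqrt{R^2+a^2}\ge(R+a)/\sqrt2$ we get $m(p,a,R)\ge\sqrt2\,(a+p(R-a))$. Using also the tangent to the convex function $g\mapsto\sqrt{b^2+g^2}$ at $g_0$,
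\[
1\ge\sqrt{b^2+g^2}+\sqrt2\,p(t-g)\ge1-g_0(g_0-g)+\sqrt2\,p(t-g).
\]
Thus $\sqrt2\,p\le g_0(g_0-g)/(t-g)\le g_0^2/t\le g_0<1/\sqrt2$.
\end{proof}

\takeaway{We have $b_d^2+\min\{b_d^2,t_d^2\}=(\beta/\beta_*)^2$, where
\[
\beta_*=\frac{\kappa M}{\sqrt{d+\min\{d,\ 2\kappa^2\ln(1/\alpha)\}}}.
\]
For fixed $\varepsilon>0$, the optimal detection rate tends to $1$ if $\beta\le(1-\varepsilon)\beta_*$. If $\beta\ge(1+\varepsilon)\beta_*$, it is eventually below $1/2$. Comparing $\alpha^{-o(1)}$ probes with one another does not change the limit.}

\section{Implications}

We now compare our results with the earlier bound and look beyond the regime \eqref{eq:regime}.

\smallskip
\noindent\textbf{Q1. For which Lipschitz ratios is the earlier bound loose?}

\noindent\textbf{Q2. What does the argument give at finite parameters?}

\noindent\textbf{Q3. What happens at arbitrarily small false positive rates?}

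\subsection{Q1. The Lipschitz Ratio}

If $\kappa^2L=o(d)$, then $\beta_*\sim\kappa M/\sqrt d$, and our construction shows that the threshold implied by \eqref{eq:old} is correct. If $\kappa^2L=\Omega(d)$, that threshold is too large, and the gap reaches a factor $\sqrt2$ at $\kappa=\sqrt{d/(2L)}$. For scale, this value of $\kappa$ is about $8.6$ when $d=3072$ and $\alpha=10^{-9}$.

Between the two thresholds, \eqref{eq:old} tends to $1$ while the true limit is below $1/2$. For example, the limit is at most $0.13$ at $(b,t)=(0.8,2)$, and it is $0$ at $(0.8,\infty)$.

\subsection{Q2. A Bound at Finite Parameters}

By Fubini's theorem, some point $c$ has $\E\|x-c\|\le M$, so $\D(B(c,R))\ge1-M/R$. Combine this with \eqref{eq:basic} and Lemma~\ref{lem:key} for $g=\tau_k$. For all $R>0$ and all integers $N\ge k\ge2$ we obtain
\[
A_1\le N^{k-1}F_d\bigg(U\sqrt{\frac{k+1}{2k}}\bigg)+\Phi\Big(\Phi^{-1}\Big(\frac{k-1}{N}\Big)+\frac R\beta\Big)+\sqrt{N\alpha}+\frac MR .
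\]

\subsection{Q3. Arbitrary False Positive Rates}

When $\alpha$ is exponentially small in $d$, there is no room to keep $1/\alpha$ natural queries at distance about $M$ from one another. This costs a further factor $\alpha^{1/d}$.

\begin{theorem}\label{thm:all}
For all $d\ge1$, $\kappa\ge1$, $\beta,M>0$ and $\alpha\in(0,1)$, with $U$ as in \eqref{eq:old},
\[
(1-2^{-d})\,F_d\big(\alpha^{1/d}U/20\big)\ \le\ A_1\ \le\ F_d\big(\min\{1,c_d\,\alpha^{1/d}\}\,U\big),
\]
where, with $k$ ranging over integers,
\[
c_d=\inf_{k\ge2}\Big(\frac k{k-1}\Big)^{5/2}\big(3d(k+1)^{2k+3}\big)^{1/d}=1+O\Big(\sqrt{\ln(2d)/d}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:all}. The upper bound is never worse than \eqref{eq:old}. Since $F_d(u)=\Theta(u^d)$ as $u\to0$, it follows that $A_1=\Theta(\alpha)$ as $\alpha\to0$ with the other parameters fixed. In the same limit, \eqref{eq:old} tends to a positive constant.

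\section{Conclusion}

We determined the limiting optimal trade-off in the model of Hooda et al.\ for vanishing, subexponential false positive rates, except at the jump $\beta\sim\beta_*$. For other parameters, Theorem~\ref{thm:all} locates the noise scale up to a universal constant, and the sharp constant remains open. Optimality here is over both the defense and the data distribution. A stronger bound in the regime we solved must therefore use more about natural images than their mean distance, or more about the extractor than its Lipschitz ratio.

\appendix
\section{Supplementary Proofs}\label{app}

None of the four lemmas below assumes \eqref{eq:lip}.

\begin{lemma}\label{lem:turan}
If every pairwise non-matching subset of $S$ has at most $N$ points, then $\D(S)^2\le N\alpha^{fp}$.
\end{lemma}

\begin{proof}
Assume $\D(S)>0$. Draw $j$ independent points from $\D$ conditioned on $S$, and join two indices when their points match. Equal points match, so the graph has independence number at most $N$. By Tur\'an's theorem it has at least $j^2/(2N)-j/2$ edges. Its expected number of edges is at most $\binom j2\alpha^{fp}/\D(S)^2$. Let $j\to\infty$.
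\end{proof}

\begin{lemma}\label{lem:list}
Let $x_1,\dots,x_N\in B(c,R)$, $E_1,\dots,E_N\subseteq\R^d$ and $\Delta\ge0$. If every point lies in at most $\ell<N$ of the sets $E_i+B(0,\Delta)$, then some $i$ satisfies
\[
\gamma_{x_i}(E_i)\le\Phi\big(\Phi^{-1}(\ell/N)+(R-\Delta)/\beta\big).
\]
\end{lemma}

\begin{proof}
Put $E_i^+=E_i+B(0,\Delta)$. Since $\sum_i\gamma_c(E_i^+)\le\ell$, some $i$ has $\gamma_c(E_i^+)\le\ell/N$. By (G3) and (G2),
\[
\Phi^{-1}(\gamma_{x_i}(E_i))+\Delta/\beta\le\Phi^{-1}(\gamma_{x_i}(E_i^+))\le\Phi^{-1}(\ell/N)+R/\beta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pair}
For sets $S_1,S_2$, radii $\rho_1,\rho_2\ge0$ and any integer $k\ge2$,
\[
\PP\big[x_1\in S_1,\ x_2\in S_2,\ \|x_1-x_2\|^2\le\rho_1^2+\rho_2^2\big]^k\le\omega_{S_1}(\rho_1)+k\,\omega_{S_2}\Big(\frac{k\rho_2}{k-1}\Big).
\]
\end{lemma}

\begin{proof}
Draw $x,z_1,\dots,z_k$ independently from $\D$. By Jensen's inequality, the left side is at most the probability that $x\in S_1$ and that, for all $i$, $z_i\in S_2$ and $\|x-z_i\|^2\le\rho_1^2+\rho_2^2$. On this event \eqref{eq:var} gives
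\[
\|x-\bar z\|^2+\frac1k\sum_i\|z_i-\bar z\|^2\le\rho_1^2+\rho_2^2 .
\]
So either $\|x-\bar z\|\le\rho_1$, or $\|z_i-\bar z\|\le\rho_2$ for some $i$. In the latter case, $z_i$ is within $k\rho_2/(k-1)$ of the mean of the other $z_j$. In each of these $k+1$ cases, a sample falls in a ball whose centre is independent of it. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:spread}
Fix $0\le a\le R<\infty$. Consider a sequence of distributions with $M_\D\le1$ and sets $S$ with $\D(S)\to p$. If $\omega(\lambda a)\to0$ and $\omega_S(\lambda R)\to0$ for every $\lambda\in(0,1)$, then $m(p,a,R)\le1$.
\end{lemma}

\begin{proof}
Let $r(x)=R$ on $S$ and $r(x)=a$ elsewhere. Fix $\lambda\in(0,1)$, and choose $k$ with $\lambda k/(k-1)<1$. Lemma~\ref{lem:pair}, applied to the four choices $S_1,S_2\in\{S,S^c\}$, gives
\[
\PP\Big[\|x_1-x_2\|\le\lambda\sqrt{r(x_1)^2+r(x_2)^2}\Big]\to0 .
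\]
Since $r$ is bounded, $1\ge M_\D\ge\lambda\,m(\D(S),a,R)-o(1)$. Pass to the limit and let $\lambda\uparrow1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

\begin{proof}
\emph{Upper bound.} Let $r=\tau/K_U$. By \eqref{eq:basic}, it suffices to show that $r(1-\alpha)\le c_d\alpha^{1/d}M$, and we may assume $r>0$. Fix $k\ge2$ and put
\[
\theta=\frac k{k-1},\qquad R=\frac{\theta^2M}{\sqrt2},\qquad\rho=\frac r{\sqrt{2\theta}},\qquad\lambda=\min\{1,\rho/R\}.
\]
Markov's inequality gives $\PP[\|x_1-x_2\|\le\theta M]\ge1/k$. Lemma~\ref{lem:pair} with $\rho_1=\rho_2=\theta M/\sqrt2$ then gives
\begin{equation}\label{eq:heavy}
\omega(R)\ge k^{-k}/(k+1).
\end{equation}

We claim that a pairwise non-matching set in a ball of radius $R$ has at most $3d(k-1)\lambda^{-d}$ points. Its points are more than $r$ apart, so by \eqref{eq:var} any ball of radius $\rho$ contains at most $k-1$ of them. This proves the claim if $\rho\ge R$.

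Otherwise, place the centre of the large ball at $0$, and put $R'=\sqrt{R^2-\rho^2}$ and $h=\rho R'/R$. For $\|x\|=R$, the convex set $B(0,R')\cap B(x,\rho)$ contains the $(d-1)$-dimensional disc of radius $h$ that is orthogonal to $x$ and centred at $(R'/R)^2x$. It also contains a segment through that centre, parallel to $x$, of length
\[
R'+\rho-R=\frac{2\rho R'}{R'+\rho+R}\ge\frac{2h}3 .
\]
Let $V_j$ be the volume of the unit ball in $\R^j$, so that $V_d\le2V_{d-1}$. The convex hull of the disc and the segment has volume at least $2V_{d-1}h^d/(3d)\ge V_dh^d/(3d)$. The volume of the intersection of the two balls does not decrease as $x$ moves toward $0$. So for $z$ uniform in $B(0,R')$, each point of $B(0,R)$ lies in $B(z,\rho)$ with probability at least $\lambda^d/(3d)$. Averaging over $z$ proves the claim.

Lemma~\ref{lem:turan} and \eqref{eq:heavy} now give $\lambda^d\le3d(k+1)^{2k+3}\alpha$. By \eqref{eq:basic},
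\[
r(1-\alpha)\le\min\{r,M\}\le\min\{r,\theta^{5/2}M\}=\theta^{5/2}M\lambda .
\]
Taking the infimum over $k$ proves the bound. The estimate on $c_d$ follows by choosing $k=1+\lceil\sqrt{d/\ln(2d)}\rceil$.

\medskip\emph{Lower bound.} Put $r=M\alpha^{1/d}/(6(1-\alpha))$. We first choose a finitely supported $\D$ whose points $x_j$ are at least $r$ apart, with $M_\D\le M$, such that two samples coincide with probability at most $\alpha$.

If $\alpha>1/2$, take two points at distance $r$, with masses whose squares sum to $\alpha$. Then $M_\D=r(1-\alpha)\le M$. If $\alpha\le1/2$, let $N=\lceil1/\alpha\rceil\le3/(2\alpha)$. By comparing volumes, a maximal $r$-separated subset of $B(0,rN^{1/d})$ has at least $N$ points. The uniform distribution on $N$ of them has $M_\D\le2rN^{1/d}\le M$.

Let $G(z)$ have coordinates $(r/2-\|z-x_j\|)_+$. This map is $1$-Lipschitz. Indeed, if $z,z'$ lie in the open balls of radius $r/2$ around distinct points $x_i,x_j$, then
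\[
\|G(z)-G(z')\|\le r-\|z-x_i\|-\|z'-x_j\|\le\|z-z'\|,
\]
and otherwise at most one coordinate differs. Use the extractor $H_G$ of \eqref{eq:HG} with $\tau^2=r^2/2$. Distinct support points have squared feature distance at least $r^2(1+\kappa^{-2})/2>\tau^2$, so $\alpha^{fp}\le\alpha$.

Suppose that $\|\delta\|\le0.3\kappa r$ and that $x_i+\delta$ avoids the balls $B_j=B(x_j,r/10)$ for $j\ne i$. By \eqref{eq:sandwich}, its squared feature distance from $x_i$ is at most $(0.3^2+0.5^2+0.4^2)r^2=\tau^2$, so it is detected.

Let $\nu$ be the restriction of $\gamma_{x_i}$ to $B(x_i,0.3\kappa r)$. Its density is nonincreasing in the distance from $x_i$. For $j\ne i$, let $B_j'$ be the ball of radius $r/5$ centred on the segment $[x_j,x_i]$ at distance $3r/10$ from $x_j$. No point of $B_j'$ is farther from $x_i$ than any point of $B_j$, so $\nu(B_j)\le2^{-d}\nu(B_j')$. The balls $B_j'\subseteq B(x_j,r/2)$ have disjoint interiors. Hence
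\[
q(x_i)\ge(1-2^{-d})\,\nu(\R^d)=(1-2^{-d})\,F_d\big(\alpha^{1/d}U/20\big).\qedhere
\]
\end{proof}

\end{document}
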